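# Lexicalized Well-Founded Grammars: Exact Learnability without Unambiguity or Representative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves that every Lexicalized Well-Founded Grammar can be learned exactly from random positive examples. Earlier learnability theorems for these constraint-based grammars require an unambiguous, normalized target, a representative example for each rule, and a sublanguage chosen to conform to the target. We replace all of these requirements by independent samples of annotated phrases of each category, drawn from a weighting of the grammar. The learned grammar generates exactly the target's pairs of strings and meanings. It has the target's rules and constraints whenever the example distributions determine them. The number of examples is polynomial in the size of the grammar, in two parameters of the weighting, and in the inverse of a separation gap on which every learner must depend. For bounded rule length and a bounded number of attributes, the running time is polynomial too. We also give grammars that our algorithm learns in polynomial time although their positive characteristic sets must be exponentially large.

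**Keywords** Constraint-based grammar induction, exact identification, ambiguous grammars, learning from positive examples.

## 1. Introduction

Grammars that relate strings to meanings are expensive to write, and so are the treebanks from which they could be extracted. Lexicalized Well-Founded Grammars (LWFGs) were designed to be learned from cheaper material: phrases annotated with a category and a meaning, but not with a derivation.

The basic result is the NLWFG Induction Theorem of Muresan, Muresan, and Klavans (2005, Theorem 2). It states that a normalized, unambiguous LWFG is recovered from its ordered representative examples and a sublanguage to which it conforms. Later work described the search space as a complete lattice (Muresan & Rambow, 2007; Muresan, 2012) and treated the learning of constraints (Muresan, 2010, 2011). That work still relies on a restricted target and on examples selected to fit it.

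Results for other formalisms do not remove these restrictions. Angluin (1987) learns ambiguous context-free grammars of bounded rule length, but uses equivalence and nonterminal membership queries. Random positive examples suffice for identification in the limit (Horning, 1969; Angluin, 1988), with no polynomial bounds. Clark and Fijalkow (2020) and Clark (2021) need only sentences, but their guarantees are asymptotic and concern anchored grammars of restricted ambiguity. Cohen and Smith (2012) bound the sample complexity of likelihood maximization and show that its unsupervised form is NP-hard. With sentences alone, even finite-state distributions are as hard to learn as noisy parities (Kearns et al., 1994). Stochastic constraint-based grammars are usually estimated from complete analyses (Abney, 1997), or by local optimization that need not recover the grammar (Riezler, Prescher, Kuhn, & Johnson, 2000; Cussens, 2001).

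In this paper we prove an induction theorem for all LWFGs (Theorem 2). The learner receives random phrases of each category. It returns a grammar that generates exactly the same annotated phrases as the target, and it returns the target itself whenever the distributions determine its rules. The target may be ambiguous, unnormalized or cyclic, and its constraints may reject derivations. A small rate of wrong examples is tolerated. To our knowledge, this is the first exact learning theorem with polynomial bounds for ambiguous constraint-based grammars and positive data.

The input differs from that of the earlier theorem, since frequencies take the place of a teacher's selection. Theorem 4 shows that a change is needed: without frequencies, ambiguous grammars can require exponentially large characteristic sets. Theorem 3 shows that the dependence on the separation gap is also unavoidable. Two costs remain. The running time is polynomial in the number of candidate rules, which can be exponential in the rule length and in the number of attributes. The bounds also depend on the probability that a random derivation satisfies its constraints.

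The proof uses the parser of the current hypothesis to build tests, and converts each test into linear equations on the rule weights. A hypothesis that satisfies the equations built from its own parser turns out to be close to the target. The conversion is a hybrid argument (Goldwasser & Micali, 1984). Related conversions of global errors into local ones appear in reinforcement learning (Sun, Jiang, Krishnamurthy, Agarwal, & Langford, 2019) and in sequence modeling (Alvarez-Melis, Garg, & Kalai, 2022). We solve the equations by multiplicative weights (Arora, Hazan, & Kale, 2012).

Section 2 recalls the grammars, and Section 3 adds weights to them. Section 4 develops the tests. Section 5 gives the assumptions, the algorithm and the learnability theorem. Section 6 proves the lower bounds, and Section 7 concludes. The parser is described in Appendix A.

## 2. Lexicalized Well-Founded Grammars

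We follow Muresan et al. (2005). Let $N$ be a set of $n$ nonterminals, also called categories. Each has a known set of at most $d$ attributes.

**Definition 1.** A *syntagma* is a pair $\sigma=(w,h\bowtie b)$, where:

- $w$ is a nonempty string;
- the *head* $h$ assigns a constant or a variable to each attribute, and $h.cat\in N$ is the category of $\sigma$;
- the *body* $b$ is a list of atomic predicates, which we read as a word over constants and variables.

Syntagmas that differ by a renaming of variables are identified.

**Definition 2.** A *rule* $\rho$ has the form $A\to B_1\cdots B_k\colon\Phi$, and its *length* is $k$. The constraint $\Phi$ is a system of equations. Each equates an attribute of one of the heads $h,h_1,\dots,h_k$ with another such attribute or with a constant.

To apply $\rho$ to syntagmas $(w_i,h_i\bowtie b_i)$ of categories $B_i$, rename their variables apart, fill $h$ with fresh variables, and compute a most general solution $\nu$ of $\Phi$ with $h.cat=A$. The result is
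$$(w_1\cdots w_k,\ h\nu\bowtie(b_1\cdots b_k)\nu).$$
The application fails if there is no solution or if a fixed *ontology test* rejects the new body. A *lexical rule* has length $0$ and returns a fixed syntagma whose body is accepted.

Thus a rule is a partial function on syntagmas. The ontology test asks whether a body is satisfiable. Its only property that we use is that if it accepts $(b_1\cdots b_k)\nu$, then it accepts each $b_i$.

**Definition 3.** An *LWFG* $G$ consists of a start symbol and a finite set $P_G$ of rules such that every nonterminal derives some syntagma. The set of syntagmas derived from its nonterminals is $L_\sigma(G)$. For a set $U$ of rules, $U_A$ denotes those with left-hand side $A$.

Ordering the nonterminals by their least derivation height gives each one a rule whose right-hand side has only smaller nonterminals. This is the well-foundedness condition. We do not require the start symbol to be greatest in this order.

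The earlier theorem uses the following notions. A grammar is *unambiguous* if each syntagma is produced by only one rule. It is *normalized* if no right-hand side of length above one occurs properly inside another. Its *representative examples* are one syntagma of least derivation height per rule. *Conformity* to a sublanguage asks for unambiguity, for coverage of every rule, and for two conditions on chains of unary rules.

**Example.** Take preterminals $B,C,D,E$ with one word each, bodies without variables, and constraints that only fix categories. Consider the rules
$$X\to BD,\qquad Y\to DC,\qquad S\to YE,\qquad S\to EX.$$
Add $S\to XC$ to obtain $G_1$, or $S\to BY$ to obtain $G_2$. Both grammars are unambiguous and normalized, and neither has unary rules. They have the same syntagmas and the same representative examples, and both conform to their common language.

So even under the earlier hypotheses, recovery of the rules themselves needs a tie-breaking convention or an identifiability condition. Our theorem accordingly has one conclusion for the language and one for the rules.

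## 3. Augmenting the Grammars with Weights

For real functions on syntagmas, write $\|\varphi\|=\sum_\sigma|\varphi(\sigma)|$ and $\langle\varphi,g\rangle=\sum_\sigma\varphi(\sigma)g(\sigma)$.

A *family* $\mu$ assigns to each $A\in N$ a nonnegative function $\mu_A$ on the syntagmas of category $A$, with $\|\mu_A\|\le1$. A draw from $\mu_A$ fails with probability $1-\|\mu_A\|$. For $c\in[0,1]^N$, the family $c\mu$ has components $c_A\mu_A$.

For a rule $\rho=A\to B_1\cdots B_k\colon\Phi$, let $\rho(\mu)(\sigma)$ be the probability of obtaining $\sigma$ by applying $\rho$ to independent draws from the $\mu_{B_i}$. This is linear in each of the $k$ arguments, so
$$\rho(c\mu)=c_{B_1}\cdots c_{B_k}\,\rho(\mu),\qquad \|\rho(\mu)-\rho(\mu')\|\le k\max_B\|\mu_B-\mu'_B\|.\tag{1}$$

Fix rational parameters $\theta,\alpha\in(0,1)$.

**Definition 4.** A *weighting* of a rule set $U$ is a vector $q\ge0$ indexed by $U$, with $\sum_{\rho\in U_A}q_\rho\le1-\theta$ for every $A$. The weight of a derivation tree is the product of its rule weights. We write $f^q_A(\sigma)$ for the total weight of the derivations of $\sigma$ from $A$. The *weighted derivation operator* is
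$$T_q(\mu)_A=\sum_{\rho\in U_A}q_\rho\,\rho(\mu).$$

A *partial tree* $\tau$ is a derivation tree that may have *open leaves*, labeled by nonterminals. We obtain $\tau(\mu)$ by drawing independently from $\mu$ at the open leaves and applying the rules bottom-up. A single open leaf $A$ gives $\mu_A$, and a single rule $\rho$ gives $\rho(\mu)$.

The *expansion process* starts from $\tau_0=\tau$. If the leftmost open leaf of $\tau_t$ has label $B$, it is expanded by $\rho\in U_B$ with probability $q_\rho$, giving $\tau_{t+1}$. With the remaining probability, which is at least $\theta$, the process dies. It finishes when no open leaf is left.

Each completion of $\tau$ arises from exactly one sequence of choices. Hence $f^q$ is a family, and the value of the finished tree is distributed as $\tau(f^q)$. Splitting derivations at the root gives $T_q(f^q)=f^q$.

**Definition 5.** A *weighted LWFG* is an LWFG $G$ with a weighting $p$ of $P_G$ that is positive on every rule and satisfies $Z_A:=\|f^p_A\|\ge\alpha$ for all $A$. Its *example distributions* are $D_A=f^p_A/Z_A$.

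This is the usual model in which derivations that violate a constraint are discarded (Abney, 1997; Cussens, 2001). The support of $D_A$ is the set of syntagmas that $A$ derives.

Every LWFG has such a weighting for some $\theta$ and $\alpha$. The next lemma relates the two parameters to ordinary rule probabilities, by a standard rescaling (compare Chi, 1999).

**Lemma 1.** *Let $G$ have rules of length at most $r$, where $r\ge1$, with positive probabilities $\bar p$ that sum to one for each nonterminal. Suppose that the random tree grown from any nonterminal has at most $\Lambda$ rule nodes in expectation, and satisfies all constraints with probability at least $a$. Then the distributions conditioned on success are those of a weighted LWFG with $\theta=1/(8r^2\Lambda^2)$ and $\alpha=a/2$.*

*Proof.* The expected sizes satisfy $e_A=1+\sum_\rho\bar p_\rho\sum_ie_{B_i}$, where $\rho$ ranges over the rules for $A$. Put $t=4\theta$ and $y_A=1+te_A\le2$.

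For any rule, $x=t\sum_ie_{B_i}$ satisfies $x\le1/2$ and $x^2\le t/2$. Therefore $\prod_iy_{B_i}\le e^x\le1+x+t/2$, and
$$\sum_\rho\bar p_\rho\prod_iy_{B_i}\le y_A-t/2.$$
So the weights $p_\rho=\bar p_\rho\prod_iy_{B_i}/y_A$ sum to at most $1-t/4=1-\theta$. In a derivation from $A$, all the new factors cancel except $1/y_A$. The conditional distributions are unchanged, and $Z_A\ge a/2$. □

We will also use the following consequence of the triangle inequality. If $\varphi\ge0$ and $\|\varphi-zD_A\|\le\varepsilon<\alpha\le z$, then
$$\big\|\varphi/\|\varphi\|-D_A\big\|\le\frac{\big|\|\varphi\|-z\big|+\varepsilon}{z}\le\frac{2\varepsilon}{\alpha}.\tag{2}$$

## 4. Distinguishing Tests

A *test* is a function from syntagmas to $[0,1]$. A failed derivation always scores $0$. The first lemma expresses an error on whole derivations through errors of a single derivation step.

**Definition 6.** Fix a weighting $q$, a family $\mu$, a partial tree $\tau$ and a function $g$ with $|g|\le1$. Run the expansion process for $t$ steps. If $\tau_t$ exists and its leftmost open leaf has label $B$, put $\sigma$ at that leaf, draw from $\mu$ at the other open leaves, and score the value of the tree by $g$. Otherwise score $0$. Let $g_{B,t}(\sigma)$ be the expected score. The *localization* of $g$ at $B$ is
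$$g^\tau_B=\theta\sum_{t\ge0}g_{B,t}.$$

The tree $\tau_t$ exists with probability at most $(1-\theta)^t$, and its leftmost open leaf has only one label. Hence $\sum_B\sup|g^\tau_B|\le1$. In particular, the localizations of a test are tests.

**Lemma 2.** *In this notation,*
$$\langle\tau(f^q)-\tau(\mu),g\rangle=\frac1\theta\sum_B\langle T_q(\mu)_B-\mu_B,\ g^\tau_B\rangle.\tag{3}$$
*Consequently, for every $A$,*
$$\|f^q_A-\mu_A\|\le\frac1\theta\max_B\|T_q(\mu)_B-\mu_B\|.\tag{4}$$

*Proof.* Let $H_t$ be the expectation of $\langle\tau_t(\mu),g\rangle$. Here a process that has finished keeps its last tree, and one that has died contributes $0$. Then $H_0=\langle\tau(\mu),g\rangle$. The process is still running after $t$ steps with probability at most $(1-\theta)^t$, so $H_t\to\langle\tau(f^q),g\rangle$.

One more step replaces $\mu_B$ by $T_q(\mu)_B$ at the leftmost open leaf and changes nothing else. Thus
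$$H_{t+1}-H_t=\sum_B\langle T_q(\mu)_B-\mu_B,\ g_{B,t}\rangle.$$
Summing over $t$ gives (3). For (4), let $\tau$ be the open leaf $A$ and let $g$ be the sign of $f^q_A-\mu_A$. □

Taking $\mu=f^{q'}$ in (4) gives $\|f^q_A-f^{q'}_A\|\le\theta^{-1}\sum_\rho|q_\rho-q'_\rho|$. So $f^q$ is continuous in $q$.

The second lemma compares a known function with an unknown mixture of known functions. Its tests do not depend on the mixture coefficients.

**Lemma 3.** *Let $Q,\varphi_1,\dots,\varphi_m$ be nonnegative functions of norm at most one. Let $M=\sum_iu_i\varphi_i$, where $u_i\ge0$ and $\sum_iu_i\le1$. For $s\in(0,1]$, put $g_i=\min(1,s\varphi_i/Q)$, with $g_i=1$ where $Q=0$. Suppose that $c\in[0,1]$ and*
$$|\langle M-cQ,g\rangle|\le s^2\quad\text{for all }g\in\{1,g_1,\dots,g_m\}.$$
*Then $\|M-cQ\|\le5\sqrt{ms}$.*

*Proof.* Since $\|M-cQ\|\le2$, we may assume $ms\le1$. Let $Y$ be the set on which some $g_i$ equals $1$. We have $\langle Q,g_i\rangle\le s$, and hence $\langle M,g_i\rangle\le s+s^2\le2s$. It follows that
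$$\sum_YQ\le ms,\qquad\sum_YM\le2ms.$$

Put $v=s^{-1}\sum_iu_ig_i$. By hypothesis, $\langle M-cQ,v-c\rangle\le s+s^2\le2s$. Moreover $vQ\le M$ everywhere.

Outside $Y$ we have $v=M/Q$, so $(M-cQ)(v-c)=(M-cQ)^2/Q$. On $Y$ this product is at least $-M$. Indeed, if $v\ge c$, then $M\ge cQ$ and the product is nonnegative. If $v<c$, it is at least $M(v-c)\ge-M$. Therefore
$$\sum_{\sigma\notin Y}\frac{(M-cQ)^2}{Q}\le2s+2ms\le4ms.$$
By the Cauchy–Schwarz inequality, $\sum_{\sigma\notin Y}|M-cQ|\le2\sqrt{ms}$. The set $Y$ adds at most $3ms\le3\sqrt{ms}$. □

## 5. Learnability of Weighted Grammars

### 5.1 Assumptions and Properties

The target is a weighted LWFG $(G,p)$.

**A1.** The learner can draw independent examples from each $D_A$. An example is a syntagma, with no derivation or bracketing.

**A2.** The learner has a set $R\supseteq P_G$ of $K$ candidate rules. They have length at most $r$, where $r\ge1$.

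**A3.** The learner can call the ontology test and a *weighted parser*. Given a rational weighting $q$ of $R$, a rule $\rho\in R$ and a syntagma $\sigma$, the parser returns $\rho(f^q)(\sigma)$. It therefore also provides $f^q_A(\sigma)$.

**A4.** The learner knows $\theta$, $\alpha$ and a bound $m\ge|P_G|$. Note that $m\ge n$.

Assumption A2 requires no knowledge of the phrasal rules beyond a bound on their length. One may take the lexicon, which the earlier theorem also assumes, together with all rules of length at most $r$. If $\kappa$ constants may occur in heads, a constraint is specified by sending each attribute position to a constant or to the first position equated with it. This gives at most
$$r\,n^{r+1}\big((r+1)d+\kappa\big)^{(r+1)d}$$
phrasal rules. Thus $\log K$ is always polynomial, and $K$ is polynomial for fixed $r$ and $d$.

The parser in A3 works only with the learner's hypotheses and knows nothing about $G$. For fixed $r$ and $d$ it runs in polynomial time (Appendix A).

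**Definition 7.** The *misfit* of $U\subseteq R$ is
$$\operatorname{mis}(U)=\min_{q,z}\ \max_A\|f^q_A-z_AD_A\|,$$
where $q$ ranges over the weightings of $U$ and $z$ over $[\alpha,1]^N$. The *gap* $\gamma$ is the least positive misfit of a subset of $R$. The target is *identifiable* if every set of misfit zero contains $P_G$.

The minimum exists by continuity and compactness. Enlarging $U$ cannot increase its misfit. We have $\operatorname{mis}(P_G)=0$ and $\operatorname{mis}(\emptyset)=\alpha$. Since $R$ is finite, **every target has a gap $\gamma>0$**. For an identifiable target,
$$\gamma=\min_{\rho\in P_G}\operatorname{mis}(R-\{\rho\}),$$
which is the least error incurred by giving up a true rule.

If the target is not identifiable, some grammar lacking one of its rules has exactly the same example distributions. No learner can distinguish the two. On the other hand, $G$ is identifiable for all weights if every subset of $R$ that generates $L_\sigma(G)$ contains $P_G$. The next example shows that identifiability is strictly more general than this.

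**Example.** Let $R$ consist of one lexical rule for $A$ and the compounding rules $A\to A^k$ for $2\le k\le r$, with trivial constraints. All grammars that contain the lexical rule and $A\to AA$ have the same language. Those with a further rule are neither unambiguous nor normalized.

Nevertheless, all of them are identifiable. The functions $\rho(D)$ are linearly independent, because their shortest strings have different lengths. By (1), an equation $f^q=zD$ expresses $D_A$ as a combination of these functions, with the same support as $q$. That support is therefore unique.

Table 1 compares the two settings.

| | NLWFG Induction Theorem | Theorem 2 |
|---|---|---|
| Target | Unambiguous and normalized | Any LWFG |
| Representative examples | One per rule | None |
| Other examples | A conforming sublanguage | Random, for each category |
| Wrong examples | Not allowed | An inverse polynomial rate |
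| Total number of examples | No bound given | Polynomial in $m,r,\log K,1/\theta,1/\alpha,1/\gamma$ |

Table 1: Hypotheses of the two induction theorems

### 5.2 Learning Algorithm

Procedure Fit_Weights searches for $q$ and $z$ such that $\mu=zD$ looks like a fixed point of $T_q$. The numbers $z_A$ are upper estimates of the unknown $Z_A$.

The argument Tests assigns to each $(q,z)$ a finite set of pairs $(B,g)$, where $g$ is a test. The procedure accesses $D$ only through estimates in $[0,1]$. We call them *accurate* if each is within $\delta$ of the true value.

> **Procedure** Fit_Weights$(U,\delta,\text{Tests})$
>
> 1. Set $z_A\leftarrow1$ for all $A$, and $t_{\max}\leftarrow\lceil\ln(K+1)/\delta^2\rceil$.
> 2. Set $x_\rho\leftarrow1$ for all $\rho\in U$, and $t_A\leftarrow0$ for all $A$.
> 3. Set $q_\rho\leftarrow(1-\theta)\,x_\rho/(1+\sum_{\rho'\in U_A}x_{\rho'})$ for $\rho\in U_A$. Let $\mu=zD$.
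> 4. For each $(B,g)\in\text{Tests}(q,z)$, obtain estimates $a_0$ of $\langle\mu_B,g\rangle$ and $a_\rho$ of $\langle\rho(\mu),g\rangle$ for $\rho\in U_B$. Compute $e=\sum_\rho q_\rho a_\rho-a_0$.
> 5. If $|e|\le5\delta$ for every pair, return $(q,z)$.
> 6. Choose a pair $(B,g)$ with $|e|>5\delta$. Set $x_\rho\leftarrow x_\rho(1-\delta\operatorname{sign}(e)a_\rho)$ for $\rho\in U_B$, and $t_B\leftarrow t_B+1$.
> 7. If $t_B\le t_{\max}$, go to step 3.
> 8. Set $z_B\leftarrow z_B-\delta$. If $z_B<\alpha$, return *fail*. Otherwise go to step 2.

A *round* begins at each visit to step 3, and a *phase* at each visit to step 2. There are at most $n/\delta+1$ phases, each with at most $nt_{\max}+1$ rounds.

We use two choices of tests.

**Ratio tests**, with parameter $s$. For $\rho\in R_A$, let $g_\rho=\min(1,\,s\,\rho(f^q)/f^q_A)$, with value $1$ where $f^q_A=0$. Let $\Gamma_A=\{1\}\cup\{g_\rho:\rho\in R_A\}$. The ratio tests are all pairs $(B,g^\tau_B)$ where $A,B\in N$, $g\in\Gamma_A$, and $\tau$ is the open leaf $A$ or a single rule of $R_A$. The localizations are taken with respect to $q$ and $\mu=zD$.

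**Sign tests**, relative to a known family $\hat D$. For each $B$, let $g$ be the indicator of the set where $T_q(z\hat D)_B>z_B\hat D_B$. The sign tests are the pairs $(B,g)$ and $(B,1-g)$. Such sets are standard in density estimation (Yatracos, 1985).

Algorithm 1 first approximates the example distributions. It then uses the approximation, with no further examples, to decide which rules can be deleted. Its input $\gamma_0$ is a positive lower bound on the gap.

> **Algorithm 1:** Weighted_Grammar_Induction$(R,\gamma_0)$
>
> 1. Set $\delta_2\leftarrow\theta\gamma_0/16$ and $\varepsilon\leftarrow\alpha\delta_2/(8r)$.
> 2. Set $s\leftarrow(\varepsilon\theta\alpha)^2/(25m)$ and $\delta_1\leftarrow\theta s^2/(14n)$.
> 3. Set $(\hat q,\hat z)\leftarrow$ Fit_Weights$(R,\delta_1,\text{ratio tests})$.
> 4. Let $\hat D_A=f^{\hat q}_A/(\hat z_A+\varepsilon)$, and set $U\leftarrow R$.
> 5. For each $\rho\in R$ in a fixed order: if Fit_Weights$(U-\{\rho\},\delta_2,\text{sign tests})$ does not fail, set $U\leftarrow U-\{\rho\}$.
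> 6. Return the grammar $G'$ with rule set $U$.

### 5.3 Learnability Theorem

We use the following bound (Arora et al., 2012, Theorem 2.1 and Corollary 2.2). Start with $k$ weights equal to one, and let $\delta\le1/2$. In step $j$, multiply weight $i$ by $1-\delta\ell^j_i$, where the cost vector $\ell^j\in[-1,1]^k$ is arbitrary. Let $\pi^j$ be the normalized weights before step $j$. Then every probability vector $\pi$ satisfies
$$\sum_{j=1}^t(\pi^j-\pi)\cdot\ell^j\le\delta t+\frac{\ln k}{\delta}.\tag{5}$$

**Lemma 4.** *Suppose that Fit_Weights runs with $\delta\le1/2$ and accurate estimates.*

*(i) If it returns $(q,z)$, then $|\langle T_q(zD)_B-z_BD_B,\,g\rangle|\le7\delta$ for all $(B,g)\in\mathrm{Tests}(q,z)$.*

*(ii) Let $p$ be any weighting of $U$ with $f^p=ZD$ for some $Z\in[\alpha,1]^N$. Then $z\ge Z$ throughout the run. In particular, the procedure does not fail when $\operatorname{mis}(U)=0$.*

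*Proof.* For any weighting, the estimated value of $e$ is within $2\delta$ of its true value. This proves (i).

For (ii), suppose that $z\ge Z$ at the start of a phase, as holds initially. Put $c_A=Z_A/z_A$. For a rule with right-hand side $B_1\cdots B_k$, put $u_\rho=p_\rho c_{B_1}\cdots c_{B_k}$. Since $c\le1$, the vector $u$ is a weighting of $U$. By (1), and because $c\mu=f^p$,
$$T_u(\psi)=T_p(c\psi)\ \text{ for every family }\psi,\qquad T_u(\mu)=c\mu.\tag{6}$$

Suppose that the phase ends by lowering $z_B$ although $z_B-Z_B<\delta$. By (6), $\|T_u(\mu)_B-\mu_B\|<\delta$. So at each update for $B$ in this phase we have $|\sum_\rho u_\rho a_\rho-a_0|\le3\delta$, and hence
$$\operatorname{sign}(e)\sum_{\rho\in U_B}(q_\rho-u_\rho)a_\rho>2\delta.$$

Complete $q/(1-\theta)$ and $u/(1-\theta)$ to probability vectors on $U_B$ and one extra element. Give $\rho$ the cost $\operatorname{sign}(e)a_\rho$, and give the extra element cost $0$. Step 6 is then the update in (5), and each term on the left of (5) exceeds $2\delta$. Thus
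$$2\delta t_B\le\delta t_B+\ln(K+1)/\delta,$$
which contradicts $t_B>t_{\max}$. So $z_B$ is lowered only when $z_B-\delta\ge Z_B$. □

The next theorem does not involve the gap. In time bounds, a call to the parser or to the ontology counts as one step.

**Theorem 1 (Approximation Theorem).** *Assume A1–A4, and let $\varepsilon,\beta\in(0,1)$ be arbitrary. With probability at least $1-\beta$, steps 2 and 3 of Algorithm 1 return $(q,z)$ with $z\in[\alpha,1]^N$ and*
$$\|f^q_A-z_AD_A\|\le\varepsilon\quad\text{for all }A.$$
*The number of examples is polynomial in $m$, $r$, $\log K$, $1/\theta$, $1/\alpha$, $1/\varepsilon$ and $\log(1/\beta)$. The time is polynomial in these quantities and in the sizes of $R$ and of the examples.*

*The same holds if each $D_A$ is replaced by a source within $\eta$ of it in norm, for some $\eta$ inverse polynomial in $m,r,1/\theta,1/\alpha,1/\varepsilon$.*

*Proof.* Write $\delta=\delta_1$.

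*Correctness.* Suppose first that all estimates are accurate. By Lemma 4(ii), the procedure returns a pair $(q,z)$ with $z\ge Z$. Let $\mu=zD$, and define $c$ and $u$ as in (6) from the target weighting $p$.

By Lemma 4(i) and (3),
$$|\langle\tau(f^q)-\tau(\mu),g\rangle|\le7n\delta/\theta=s^2/2$$
whenever $g\in\Gamma_A$ and $\tau$ is the leaf $A$ or a rule of $R_A$. Since $T_u(\mu)_A=c_A\mu_A$,
$$T_u(f^q)_A-c_Af^q_A=\sum_{\rho\in R_A}u_\rho\big(\rho(f^q)-\rho(\mu)\big)-c_A\big(f^q_A-\mu_A\big).$$
So the left side has inner product at most $s^2$ in absolute value with every $g\in\Gamma_A$.

At most $m$ of the $u_\rho$ are nonzero. Apply Lemma 3 with $Q=f^q_A$ and with the corresponding $\rho(f^q)$ as the $\varphi_i$. Together with (6), it gives
$$\|T_p(cf^q)_A-c_Af^q_A\|\le5\sqrt{ms}=\varepsilon\theta\alpha\quad\text{for all }A.$$

Now apply (4) to the weighting $p$ and the family $cf^q$. We get $\|f^p_A-c_Af^q_A\|\le\varepsilon\alpha$. Since $f^p_A=c_Az_AD_A$ and $c_A\ge Z_A\ge\alpha$, division by $c_A$ proves the bound.

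*Estimation.* The quantity $\langle\rho(\mu),g^\tau_B\rangle$ is the mean of the following random bit.

1. Choose $t\ge0$ with probability $\theta(1-\theta)^t$. Run $t$ expansion steps from $\tau$, using the probabilities $q/(1-\theta)$.
2. If the leftmost open leaf of $\tau_t$ has label $B$, attach $\rho$ there.
3. Fill each open leaf, say with label $C$, by an example from $D_C$. Keep the example with probability $z_C$, and fail otherwise.
4. Evaluate the tree. If its value is $\sigma$, output $1$ with probability $g(\sigma)$, which the parser provides.

In every other case the output is $0$. The mean is correct because each sequence of $t$ rules is chosen with probability $\theta$ times the product of its weights. For $\langle\mu_B,g^\tau_B\rangle$, keep the condition in step 2 but attach nothing.

Output $0$ also when $t>t_0=\lceil\theta^{-1}\ln(4/\delta)\rceil$. This changes the mean by at most $\delta/4$. The experiment now uses at most $L=r(t_0+2)$ examples. Sources with error $\eta\le\delta/(4L)$ therefore change the mean by at most another $\delta/4$. By Hoeffding's inequality, the average of $J$ independent repetitions is within $\delta/2$ of its mean, except with probability $2e^{-J\delta^2/2}$.

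A round requires at most $(K+n)^3$ estimates. Draw $J$ fresh blocks for the round, each with $L$ examples per category, and use the same blocks for all its estimates. There are at most $I=(n/\delta+1)(nt_{\max}+1)$ rounds. By a union bound, all estimates are accurate with probability at least $1-\beta$ when
$$J=\big\lceil2\delta^{-2}\ln\big(2I(K+n)^3/\beta\big)\big\rceil.$$

At most $IJLn$ examples are used. The estimates are multiples of $1/J$, so all weights have polynomially many bits. The time bound follows. □

**Theorem 2 (The LWFG Induction Theorem).** *Let $(G,p)$ be any weighted LWFG, and assume A1–A4. Let $0<\gamma_0\le\gamma$ and $\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 1 returns an LWFG $G'$ such that:*

*(i) $L_\sigma(G')=L_\sigma(G)$, and some weighting of $G'$ has exactly the example distributions $D_A$;*

*(ii) $G'=G$ if the target is identifiable.*

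*The number of examples is polynomial in $m$, $r$, $\log K$, $1/\theta$, $1/\alpha$, $1/\gamma_0$ and $\log(1/\beta)$. The time is polynomial in these quantities and in the sizes of $R$ and of the examples. The sources may have an error that is inverse polynomial in $m,r,1/\theta,1/\alpha,1/\gamma_0$.*

*For fixed $r$ and $d$, the set $R$ may contain all phrasal rules, and the time remains polynomial when the work of the parser is included.*

*Proof.* Apply Theorem 1 with failure probability $\beta/3$, and suppose that it succeeds. Then $\|f^{\hat q}_A\|\le\hat z_A+\varepsilon$, so $\hat D$ is a family. Moreover,
$$\|\hat D_A-D_A\|\le2\varepsilon/\alpha=\delta_2/(4r).\tag{7}$$

*The estimates in step 5 need no examples.* By (1), the parser for $\hat q$ evaluates the sign tests. To simulate an example of category $A$, repeat the expansion process for $\hat q$ from $A$ until it yields a syntagma. By (2), the result has a distribution within $\delta_2/(4r)$ of $D_A$.

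An experiment for $\langle\rho(\mu),g\rangle$ or $\langle\mu_B,g\rangle$ uses at most $r$ examples, so the simulation changes its mean by at most $\delta_2/4$. By Hoeffding's inequality, polynomially many repetitions make all estimates in the $K$ calls accurate, except with probability $\beta/3$.

Each attempt at expansion succeeds with probability at least $\alpha-\varepsilon\ge\alpha/2$. It survives $t$ steps with probability at most $(1-\theta)^t$. So polynomial limits on attempts and steps affect the run with probability at most $\beta/3$. From now on, assume that no limit is reached and that all estimates are accurate.

*A call on $V\subseteq R$ succeeds exactly when $\operatorname{mis}(V)=0$.* If the misfit is zero, the call succeeds by Lemma 4(ii). Conversely, suppose that it returns $(q,z)$. Fix $B$, and put
$$\xi=T_q(zD)_B-z_BD_B,\qquad\hat\xi=T_q(z\hat D)_B-z_B\hat D_B.$$
By (1) and (7), $\|\xi-\hat\xi\|\le(r+1)\delta_2/(4r)\le\delta_2/2$. Let $g$ be the indicator of $\hat\xi>0$. Lemma 4(i) gives
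$$\|\hat\xi\|=\langle\hat\xi,\,g-(1-g)\rangle\le14\delta_2+\delta_2/2.$$
Hence $\|\xi\|\le15\delta_2$ for every $B$. By (4), $\operatorname{mis}(V)\le15\delta_2/\theta<\gamma$. By the definition of the gap, $\operatorname{mis}(V)=0$.

*The returned grammar is exact.* The set $U$ has misfit zero initially and after every deletion. If a rule $\rho$ is kept, then $U-\{\rho\}$ had positive misfit when $\rho$ was examined, and later deletions cannot lower that misfit. So the final $U$ is minimal among the sets of misfit zero.

Choose a weighting $q$ of $U$ with $f^q=zD$ and $z\ge\alpha$. By minimality, $q$ is positive on every rule of $U$. The syntagmas that $G'$ derives from $A$ therefore form the support of $f^q_A$. This is the support of $D_A$, which is the nonempty set that $G$ derives from $A$. Thus $G'$ is an LWFG and (i) holds.

If the target is identifiable, then $U\supseteq P_G$. Since $\operatorname{mis}(P_G)=0$, minimality gives $U=P_G$, which is (ii).

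The last sentence of the theorem follows from the count of rules in Section 5.1 and from Lemma 5 in Appendix A. □

If no bound on the gap is known, run the algorithm with $\gamma_0=1/j$ and $\beta=2^{-j}$ for $j=1,2,\dots$. In every successful run with $1/j\le\gamma$, the deletions depend only on the misfits. By the Borel–Cantelli lemma, the outputs almost surely stabilize on one grammar, and it satisfies (i) and (ii).

## 6. Limits of Learnability

We first show that recovering the rules requires a number of examples that grows with $1/\gamma$, whatever the running time.

**Theorem 3.** *Suppose that $\gamma<\alpha$. There is an LWFG $G^\circ\ne G$ with rules in $R$, and a weighting of it with masses at least $\alpha-\gamma$, that has the following property. If a learner uses at most $t$ examples and returns each of $G$ and $G^\circ$ from its own distributions with probability at least $2/3$, then $t\ge\alpha/(3\gamma)$.*

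*Proof.* Let $U$ have misfit $\gamma$, attained by $(q,z)$, and let $G^\circ$ consist of the rules with $q_\rho>0$. Since $\gamma>0$, the set $U$ does not contain $P_G$. By (2), corresponding example distributions of the two grammars have total variation distance at most $\gamma/\alpha$.

The two runs of the learner can therefore be coupled so that they differ with probability at most $t\gamma/\alpha$. Their outputs must differ with probability at least $1/3$. □

We next show that frequencies give an exponential advantage over selected sets of examples. A finite set $E_G\subseteq L_\sigma(G)$ is *characteristic* for a deterministic learner if the learner outputs a grammar for $L_\sigma(G)$ on every finite $E$ with $E_G\subseteq E\subseteq L_\sigma(G)$ (compare de la Higuera, 1997). The lower bound uses the tell-tale argument of Angluin (1980).

**Theorem 4.** *For each $\ell\ge2$ there is a class of LWFGs, drawn from $O(\ell)$ candidate rules of length at most three, such that:*

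*(i) any learner that has characteristic sets for all of them needs one with at least $2^\ell$ examples;*

*(ii) with uniform rule probabilities, Algorithm 1 learns the language of each of them exactly, in time polynomial in $\ell$ and $\log(1/\beta)$.*

*Proof.* We use bodies without variables and trivial constraints. A syntagma is then just a string with a category. All the grammars share the rules
$$C_0\to0,\quad C_1\to1,\quad V_1\to C_0\mid C_1,\quad V_j\to V_{j-1}V_1\quad(2\le j<\ell),$$
$$X_{i,a}\to V_{i-1}C_aV_{\ell-i}\quad(1\le i\le\ell,\ a\in\{0,1\}),$$
where $V_0$ is omitted. They also share $S\to YM_Y$ and $M_Y\to\#_Y$, for each $Y$ among $A$ and the $X_{i,a}$. The words $\#_Y$ are distinct. Thus $X_{i,a}$ derives the strings of $\{0,1\}^\ell$ whose $i$th bit is $a$.

The other candidates are the rules $A\to X_{i,a}$. The grammar $G_*$ has $A\to X_{1,0}\mid X_{1,1}$. For each $v\in\{0,1\}^\ell$, the grammar $G_v$ has the $\ell$ rules $A\to X_{i,1-v_i}$.

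(i) The language $L_\sigma(G_v)$ is $L_\sigma(G_*)$ without two syntagmas: $v$ of category $A$, and $v\#_A$ of category $S$. If $|E_{G_*}|<2^\ell$, then for some $v$ neither of them belongs to $E_{G_*}$. On the input $E_{G_*}\cup E_{G_v}$, the learner would then have to output both languages.

(ii) Every derivation has $O(\ell)$ nodes, and none fails. Lemma 1 gives $\alpha=1/2$ and one value $\theta=\Omega(\ell^{-2})$ that serves for every nonempty choice of rules for $A$. By Theorem 2, it suffices to show that $\gamma\ge\alpha/(4\ell)$. Let $U$ have misfit $e>0$, attained by $(q,z)$.

Suppose that $U$ lacks a shared rule, with left-hand side $B$. The syntagmas produced by that rule cannot be derived from $U$, and they have probability at least $1/(2\ell+1)$ under $D_B$. Hence $e\ge\alpha/(2\ell+1)$.

Otherwise we find a function $g:\{0,1\}^\ell\to[-1,1]$ with two properties. Its mean under $D_A$ is at most $-1/(2\ell)$, and its mean under $D_X$ is nonnegative whenever $A\to X$ is in $U$.

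- For the target $G_v$, the set $U$ lacks some rule $A\to X_{i,1-v_i}$. Let $g(x)=1$ if $x_i=v_i$, and $g(x)=-1$ otherwise. Its mean under $D_A$ is $-1/\ell$, and the other relevant means are $0$ or $1$.
- For the target $G_*$, the set $U$ contains no pair $A\to X_{i,0}\mid X_{i,1}$, since such a pair gives misfit zero. So for some $v$, all its rules for $A$ have the form $A\to X_{i,v_i}$. Let $g(x)=\big(|\{j:x_j=v_j\}|-(\ell+1)/2\big)/\ell$. Its mean under $D_A$ is $-1/(2\ell)$, and the other relevant means are $0$.

In both cases,
$$-e\le\sum_Xq_{A\to X}\langle f^q_X,g\rangle=\langle f^q_A,g\rangle\le-\alpha/(2\ell)+e.$$
Hence $e\ge\alpha/(4\ell)$. □

## 7. Conclusions

We have shown that every Lexicalized Well-Founded Grammar can be learned from random annotated phrases. The example distributions can be approximated with no separation assumption (Theorem 1). With a number of examples polynomial in the inverse gap, the language is recovered exactly, and so are the rules and constraints of every identifiable target (Theorem 2). Unambiguity, normalization, conformity and representative examples play no role. Some dependence on the gap is necessary (Theorem 3), and positive characteristic sets cannot give comparable bounds (Theorem 4).

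We have not optimized the polynomials, and their degrees are large. For rules of unbounded length we bound the number of examples polynomially, but not the time, unless a short candidate list is available. We have also not removed the dependence on $1/\alpha$, which can be large when long derivations must pass many constraints. A natural next step is to replace $\alpha$ by a condition on single rule applications.

## References

Abney, S. (1997). Stochastic attribute-value grammars. *Computational Linguistics*, *23*(4).

Alvarez-Melis, D., Garg, V., & Kalai, A. T. (2022). Why GANs are overkill for NLP. arXiv:2205.09838.

Angluin, D. (1980). Inductive inference of formal languages from positive data. *Information and Control*, *45*(2).

Angluin, D. (1987). Learning k-bounded context-free grammars. Tech. rep., Yale University.

Angluin, D. (1988). Identifying languages from stochastic examples. Tech. rep., Yale University.

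Arora, S., Hazan, E., & Kale, S. (2012). The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, *8*, 121–164.

Chi, Z. (1999). Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, *25*(1).

Clark, A. (2021). Strong learning of some probabilistic multiple context-free grammars. In *Proceedings of the Meeting on the Mathematics of Language*.

Clark, A., & Fijalkow, N. (2020). Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, *8*, 409–422.

Cohen, S. B., & Smith, N. A. (2012). Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, *38*(3).

Cussens, J. (2001). Parameter estimation in stochastic logic programs. *Machine Learning*, *44*(3).

de la Higuera, C. (1997). Characteristic sets for polynomial grammatical inference. *Machine Learning*, *27*(2).

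Goldwasser, S., & Micali, S. (1984). Probabilistic encryption. *Journal of Computer and System Sciences*, *28*(2).

Horning, J. J. (1969). *A Study of Grammatical Inference*. Ph.D. thesis, Stanford University.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., & Sellie, L. (1994). On the learnability of discrete distributions. In *Proceedings of STOC*.

Muresan, S. (2010). A learnable constraint-based grammar formalism. In *Proceedings of COLING, Poster Volume*, pp. 885–893.

Muresan, S. (2011). Learning for deep language understanding. In *Proceedings of IJCAI*.

Muresan, S. (2012). Search space properties for learning a class of constraint-based grammars. In *Proceedings of TAG+11*, pp. 171–179.

Muresan, S., Muresan, T., & Klavans, J. (2005). Lexicalized Well-Founded Grammars: Learnability and merging. Tech. rep., Columbia University.

Muresan, S., & Rambow, O. (2007). Grammar approximation by representative sublanguage: A new model for language learning. In *Proceedings of ACL*, pp. 832–839.

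Riezler, S., Prescher, D., Kuhn, J., & Johnson, M. (2000). Lexicalized stochastic modeling of constraint-based grammars using log-linear measures and EM training. In *Proceedings of ACL*.

Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., & Langford, J. (2019). Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *Proceedings of COLT*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, *13*(2).

## Appendix A. Weighted Parsing

The parser is the usual inside algorithm, with extra bookkeeping for variables that are identified higher in a derivation.

**Lemma 5.** *For fixed $r$ and $d$, the value $\rho(f^q)(\sigma)$ can be computed with one ontology test, in time polynomial in the sizes of $R$, $q$ and $\sigma$.*

*Proof.* Let $\sigma=(w,h\bowtie b)$. If the ontology rejects $b$, the value is $0$. Otherwise it accepts every intermediate body in any tree that composes to $\sigma$, and we may ignore it.

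*Items.* A *segment* is a nonempty interval of $w$ together with a possibly empty interval of $b$. A syntagma $(w',h'\bowtie b')$ *fits* a segment if:

- $w'$ is the given factor of $w$;
- a substitution $\lambda$ on the variables of $b'$ maps $b'$ to the given factor of $b$;
- for each variable $X$ of $b'$ that is absent from $h'$, the image $\lambda(X)$ is a variable absent from $h$, and its occurrences in $b$ are exactly the images of the occurrences of $X$.

The substitution $\lambda$ is unique. The *item* of the syntagma at this segment records the segment, the head $h'$, and the restriction of $\lambda$ to the variables common to $h'$ and $b'$. Items are taken up to renaming of the variables of $h'$. For fixed $d$ there are polynomially many.

*Combining items.* Suppose that the result of a rule application fits a segment. Then the arguments fit consecutive subsegments, because $\nu$ leaves untouched the variables that are absent from their heads.

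Conversely, suppose that the arguments fit consecutive subsegments. Their items determine whether the result exists and fits, and what its item is, by three checks.

1. The heads determine whether $\nu$ exists, and they determine the new head.
2. The substitutions of the arguments combine into a substitution $\lambda$ exactly when they agree on variables identified by $\nu$ and respect the constants assigned by $\nu$.
3. Let $X$ be a variable of the new body that comes from the argument heads but is absent from the new head. Then $\lambda(X)$ must be a variable that occurs neither in $h$ nor outside the segment. It must also differ from the images of the other variables that come from the argument heads.

Variables already absent from the argument heads need no new check, since they account for all occurrences of their images.

*Weights.* Let $W(I)$ be the total $f^q$-weight of the syntagmas with item $I$. Then
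$$W(I)=\sum_{\rho'}q_{\rho'}\sum_{(I_1,\dots,I_k)}W(I_1)\cdots W(I_k),\tag{8}$$
where the inner sum ranges over the tuples that $\rho'$ combines into $I$. A lexical rule contributes its weight when its syntagma has item $I$. For fixed $r$ there are polynomially many terms.

Process the segments in order of increasing string length. Only unary rules refer to the current segment, so its equations have the form $W=W_0+HW$. Each entry of $H^t$ is a total weight of chains of $t$ unary rules from one nonterminal, and is at most $(1-\theta)^t$. Hence $\mathrm{Id}-H$ is invertible, and the system can be solved exactly.

The numbers stay short. With its unary chains collapsed, a derivation uses each segment at most once and has fewer than $2|w|$ nodes. A common denominator for all values is therefore the product of one common denominator of $(\mathrm{Id}-H)^{-1}$ per segment and the $2|w|$th power of a common denominator of $q$. This has polynomially many bits, and all values lie in $[0,1]$.

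*The answer.* A syntagma equals $\sigma$ exactly when it fits the whole segment and the substitution recorded in its item extends to a renaming of $h'$ onto $h$. This depends only on the item. Adding the inner sums of (8) for the rule $\rho$ over these items gives $\rho(f^q)(\sigma)$. □
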